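# Bartlett corrections in random-effects meta-analysis: Limits on uniform accuracy with a truncated variance estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood intervals for the overall effect in a meta-analysis of $K$ studies are often adjusted by a Bartlett factor evaluated at the constrained estimate of the between-study variance $\tau^2$. Hanada and Sugimoto proposed a simplified factor for generalized linear mixed models and stated an error of order $n^{-1/2}+K^{-2}$, where $n$ is the total sample size. For models without covariates, we ask how accurate any factor computed from this estimate can be, uniformly in $\tau^2$.

In the normal–normal model with within-study variances of bounded ratio, every such factor leaves a coverage error of order at least $(K\log^2K)^{-1}$. With equal variances this order is attained, the simplified and exact Bartlett factors achieve only $K^{-1/2}$, and the best chi-squared approximation at all levels simultaneously has error of exact order $(K\log^2K)^{-2/3}$.

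We also treat Poisson outcomes, gamma outcomes with known dispersion, and binomial outcomes with nonzero mean log odds, with $m\ge2$ subjects per study and a compact parameter set. Here no factor makes the uniform error vanish as $K\to\infty$. The limiting coverage error has order $m^{-1}$ for the simplified factor and $(m^2\log m)^{-1}$ for the best one.

**Keywords:** Bartlett correction, boundary parameter, coverage error, generalized linear mixed model, meta-analysis, minimax lower bound.

## 1 Introduction

When heterogeneity is too small to be detected reliably from the available studies, the between-study variance $\tau^2$ is often estimated as exactly zero. A correction computed from this estimate then takes one value, whether the studies are about as dispersed as sampling error predicts or much less so. This study determines how much accuracy is lost as a result.

For interior parameter values in regular continuous models, the Bartlett correction reduces the error of the chi-squared approximation to $O(K^{-2})$ (Lawley, 1956; Barndorff-Nielsen and Hall, 1988). Noma (2011) introduced it to the normal–normal model of meta-analysis. Hanada and Sugimoto (2025) carried Noma's factor over to generalized linear mixed models (GLMMs) as a simplified Bartlett correction (SBC). Their Theorem 1 states an error of order $n^{-1/2}+K^{-2}$, and their simulations report stable coverage for $\tau^2$ between $0.5$ and $2$. Michael (2026) showed that Noma's factor omits a term, and gave the factor that yields $O(K^{-2})$ in the normal–normal model for fixed $\tau^2>0$. Further refinements include bootstrap estimation of the factor (Rocke, 1989) and iteration of the bootstrap (Beran, 1988).

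These are pointwise results, and nuisance parameters near a boundary are known to disturb likelihood ratio and bootstrap approximations (Chernoff, 1954; Self and Liang, 1987; Andrews, 2000). Remedies use least favorable critical values (Andrews and Guggenberger, 2009), untruncated estimators (Ketz, 2018), or modified score statistics (Shedden and Ekvall, 2026). The last paper also quantifies the first-order error of the unmodified profile score statistic. At regular null points, Tuvaandorj (2026) identifies the conditional quantile as the only asymptotically similar critical value based on the restricted fit. To our knowledge, the smallest error attainable with such critical values near a boundary has not been determined.

We find its order, including logarithmic factors, in the two settings of Table 1. We also prove the lower bound $(K\log^2K)^{-1}$ for every normal–normal design with a bounded variance ratio.

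**Table 1.** Exact orders of the worst-case error over $\tau^2$, under the assumptions of Section 2. The entry marked † is over factors $B(\sqrt K\tilde\tau^2)$ with $B$ continuous on $(0,\infty)$, where $\tilde\tau^2$ is the constrained estimate.

| Setting | SBC | Best factor, all levels | Best factor, one level |
|---|---|---|---|
| Normal–normal, equal variances | $K^{-1/2}$ | $(K\log^2K)^{-2/3}$ | $(K\log^2K)^{-1}$ |
| Non-normal, study size $m$, $K\to\infty$ | $m^{-1}$ | $(m^2\log m)^{-2/3}$ † | $(m^2\log m)^{-1}$ |

The rates come from a trade-off between the size of a correction and its accuracy. Its qualitative analogue is that nearly unbiased estimators must have large variance when no unbiased estimator exists (Doss and Sethuraman, 1989; Hirano and Porter, 2012). Our proofs borrow two classical ideas: Wiener–Hopf factorization (Krein, 1958), and lower bounds from signed mixing measures, as in Lepski, Nemirovski and Spokoiny (1999).

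Section 2 defines the models and the errors, and Section 3 states the results. Section 4 examines the SBC for each outcome type, and Section 5 concludes. All proofs are in the Appendix.

## 2 Corrected likelihood inference in random-effects meta-analysis

### 2.1 Outcome models

Study $k$ has linear predictor $\theta_k=\beta+V_k$, where $V_1,\dots,V_K$ are independent $N(0,\tau^2)$ variables. Given $V_k$, its outcomes are independent with mean $\mu(\theta_k)$, and it reports their average $\bar y_k$. The true value of $\beta$ is $\beta_0$.

In the **normal–normal model**, $\bar y_k\sim N(\beta,\sigma_k^2+\tau^2)$ with known $\sigma_k^2>0$. The likelihood is maximized over $\mathbb R\times[0,\infty)$, and the true $\tau^2$ ranges over $[0,\infty)$.

In the **non-normal models**, every study has $m\ge2$ subjects, and the outcome is one of the following:

- Bernoulli with logit link and $\beta_0\neq0$;
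- Poisson with log link;
- gamma with log link and known common dispersion $\varphi$.

The likelihood is then maximized over $\Theta=[\beta_-,\beta_+]\times[0,2\bar v]$, where $\beta_-<\beta_0<\beta_+$ and $\bar v>0$ are arbitrary. The true $\tau^2$ ranges over $[0,\bar v]$.

### 2.2 Corrections and their errors

Let $T$ be the profile likelihood ratio statistic for $\beta=\beta_0$, and let $\tilde\tau^2$ be the maximum likelihood estimate under this constraint. Let $G$ be the $\chi^2_1$ distribution function. Fix $\alpha\in(0,1)$ and define $q$ by $G(q)=1-\alpha$.

A **correction** is any Borel function $B:[0,\infty)\to(0,\infty)$, used through the statistic $T/B(\tilde\tau^2)$. It may depend on $K$, the design, $\beta_0$ and $\alpha$. Its **size** is $\sup|\log B|$. With $S_j=\sum_k(\sigma_k^2+\tilde\tau^2)^{-j}$, the SBC and the exact factor of Michael (2026) are
$$
B_{SBC}=1+\frac{2S_3}{S_1S_2},\qquad B_{BC}=B_{SBC}-\frac{S_2}{2S_1^2}.
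$$
For equal variances they are $1+2/K$ and $1+3/(2K)$.

The **coverage error** and the **distributional error** of $B$ are
$$
\begin{aligned}
\mathcal C(B)&=\sup_{\tau^2}\big|P\{T\le qB(\tilde\tau^2)\}-(1-\alpha)\big|,\\
\mathcal D(B)&=\sup_{\tau^2}\sup_{t>0}\big|P\{T\le tB(\tilde\tau^2)\}-G(t)\big|.
\end{aligned}
$$
Both count overcoverage as well as undercoverage.

We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ when also $g\lesssim f$. Constants may depend on $\alpha$, the outcome family, $\beta_0$ and the bound $R_0$ below. They do not depend on $K$, $m$ or the size bound $M$.

## 3 Limits on the accuracy of corrections

### 3.1 A lower bound under the normal–normal model

Let $Z=\sum_k\sigma_k^{-2}(\bar y_k-\beta_0)/(\sum_k\sigma_k^{-2})^{1/2}$ be the fixed-effect statistic. The first result restricts a procedure only on data that show no heterogeneity.

**Theorem 1.** *Consider the normal–normal model with $\max_k\sigma_k^2\le R_0\min_k\sigma_k^2$. Suppose that, whenever the unconstrained, constrained and restricted (REML) maximum likelihood estimates of $\tau^2$ are all zero, a test of $\beta=\beta_0$ accepts exactly when $Z^2\le c$. The constant $c\in[0,\infty]$ may depend on $K$ and the design. Then, for $K\ge K_0(\alpha,R_0)$,*
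$$
\sup_{\tau^2\ge0}\big|P(\text{accept})-(1-\alpha)\big|\gtrsim\frac1{K\log^2K}.
$$

See Appendix C.1 for the proof. Since $T=Z^2$ on the stated event, the bound applies to every correction. It also applies to Wald intervals with maximum likelihood or REML weights and normal or Student quantiles. A parametric bootstrap of $T$ from the constrained fit, computed without Monte Carlo error, produces a critical value that depends only on $\tilde\tau^2$. No number of bootstrap iterations can therefore give uniform error $O(K^{-2})$.

### 3.2 Optimal corrections under the normal–normal model

**Theorem 2.** *Consider the normal–normal model with equal within-study variances and $K\ge K_0(\alpha)$.*

1. *Corrections of size $O(K^{-1/2})$, including $B_{SBC}$ and $B_{BC}$, have $\mathcal C(B)\asymp\mathcal D(B)\asymp K^{-1/2}$.*
2. *For $K^{-1/2}\le M\le1$,*
$$
\inf_{\operatorname{size}(B)\le M}\mathcal C(B)\asymp\frac1{KM\log^2(2+M\sqrt K)}.
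$$
3. *Over all corrections,*
$$
\inf_B\mathcal C(B)\asymp\frac1{K\log^2K},\qquad \inf_B\mathcal D(B)\asymp\frac1{(K\log^2K)^{2/3}}.
$$

Appendix C.2 contains the proof. The order in Theorem 1 thus cannot be raised, and reaching it requires a factor that does not converge uniformly to one. A single factor intended for all levels cannot even achieve uniform error $O(K^{-1})$.

### 3.3 Optimal corrections under non-normal models

Now fix $m$ and let $K\to\infty$. We say that the *best limiting error* in a class of sequences $(B_K)$ has order $r$ if every sequence has $\liminf_K(\text{error})\gtrsim r$ and some sequence has $\limsup_K(\text{error})\lesssim r$.

**Theorem 3.** *In each non-normal model of Section 2.1, the following hold for all $m\ge2$.*

1. *If $B_K\to1$ uniformly, as for the SBC factor $1+2/K$, then the lower and upper limits of $\mathcal C(B_K)$ and $\mathcal D(B_K)$ are all of order $m^{-1}$.*
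2. *Among corrections of size at most $M\in[m^{-1},1]$, the best limiting coverage error has order $\{m^2M\log(2+mM)\}^{-1}$.*
3. *Among all corrections, the best limiting coverage error has order $(m^2\log m)^{-1}$.*
4. *Among corrections $B_K(v)=B(\sqrt Kv)$ with $B$ continuous on $(0,\infty)$, the best limiting distributional error has order $(m^2\log m)^{-2/3}$.*

The proof is in Appendix C.3. Here $n=Km$, so $n^{-1/2}+K^{-2}\to0$, while the uniform error of every correction stays bounded away from zero.

## 4 The simplified correction for each outcome type

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put
$$
\Xi(\delta)=qG'(q)\{\phi(\delta)-\delta\Phi(-\delta)\}>0.
$$
The expansions below follow from equation (7) of the Appendix.

### 4.1 Normal outcome

With common variance $\sigma^2$, set $\delta=\sqrt{K/2}\log(1+\tau^2/\sigma^2)$. The coverage of the SBC is
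$$
1-\alpha+\sqrt{2/K}\,\Xi(\delta)+o(K^{-1/2}).
$$
The same expansion holds for the exact factor and for no correction at all.

### 4.2 Binomial, Poisson and gamma outcomes

Let $f_0(\bar y;\theta)$ be the conditional density of a study mean. At $\tau^2=0$, the scores for $\beta$ and $\tau^2$ are $\partial_\theta f_0/f_0$ and $\partial_\theta^2f_0/(2f_0)$. Their correlation $\rho$ is determined by the first four cumulants. With $\mu_0=\mu(\beta_0)$,
$$
\rho^{-2}=\begin{cases}
1+2(m-1)\mu_0(1-\mu_0)/(1-2\mu_0)^2&\text{(binomial)},\\
1+2m\mu_0&\text{(Poisson)},\\
3+2m/\varphi&\text{(gamma)}.
\end{cases}\tag{1}
$$
Hence $0<\rho^2<1$ and $\rho^2\asymp m^{-1}$.

Let $I$ be the variance of the score for $\tau^2$. At $\tau^2=\delta/\sqrt{KI}$, the coverage of the SBC converges as $K\to\infty$ to
$$
1-\alpha+\rho^2\delta\,\Xi(\delta)+O(m^{-3/2}).
$$
In all four models, the leading error of the SBC is therefore conservative.

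## 5 Conclusion

In the models studied here, truncation of the variance estimate limits the uniform accuracy of every Bartlett factor computed from it. With equal study sizes, the SBC already has the best possible order among small corrections. Larger corrections can roughly square its coverage error, and no correction can do better.

The optimal corrections are built from rapidly oscillating functions. They establish sharpness and are not proposed for practical use. The results concern orders of magnitude, so they do not quantify the error at a particular small $K$. Matching upper bounds for unequal study sizes remain open.

To escape the lower bounds, a procedure must use more of the data than $T$ and $\tilde\tau^2$. The Student interval does so and is exact for equal normal variances. The methods of Ketz (2018) and Shedden and Ekvall (2026) also do so, in more general models.

# Appendix

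Appendix A constructs a function that Gaussian smoothing nearly annihilates on a half-line, and derives the trade-off between size and accuracy. Appendix B solves a reduced problem shared by Theorems 2 and 3. Appendix C proves the theorems.

## A Gaussian smoothing on a half-line

### A.1 The kernel

Derivatives of negative order are defined by $f^{(j-1)}(x)=-\int_x^\infty f^{(j)}$. Throughout, $\Lambda=e^{L^2/4}$.

**Lemma 1.** *For every $L\ge2$ there is a real Schwartz function $w$, vanishing on $(-\infty,0]$, with*
$$
\int w=1,\qquad\int yw(y)\,dy=-\frac L\pi,\qquad\Big|\int y^jw(y)\,dy\Big|\le C_jL^j\quad(j\ge0).\tag{2}
$$
*Moreover, for all $j\in\mathbb Z$, $N\ge0$ and $x\ge0$,*
$$
\Lambda^{-1}|w^{(j)}(x)|+\Lambda\,|(w*\phi)^{(j)}(x)|\le C_{j,N}L^j(1+x/L)^{-N}.\tag{3}
$$
*The constants do not depend on $L$.*

*Proof.* **Construction.** On $\mathbb C\setminus\{it:t\in\mathbb R,\ |t|\ge1\}$, use principal branches to define
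$$
S(z)=\frac{(1+z^2)\arctan z+z}{2\pi}-\frac{z^2}4,\qquad A(z)=\exp\{2-(1+z^2)^{1/4}-(1+z^2)^{-1/4}\}.
$$
Then $A$ is even and $S(z)+S(-z)=-z^2/2$. For $\operatorname{Re}z>0$ and $|z|>1$, the identity $\arctan z=\pi/2-\arctan(1/z)$ gives
$$
S(z)=\frac14-\frac1\pi\sum_{k\ge0}\frac{(-1)^kz^{-2k-1}}{(2k+1)(2k+3)}.
$$
So $S$ is bounded on the right half-plane.

Let $S_+(t)$ and $A_+(t)$ be the limits at $it$ from the right. For $|t|\le1$ we have $\operatorname{Re}S_+(t)=t^2/4$. For $|t|>1$,
$$
S_+(t)=\tfrac14+i\vartheta(t),\qquad\vartheta(t)=\frac1\pi\sum_{k\ge0}\frac{t^{-2k-1}}{(2k+1)(2k+3)},\qquad|\vartheta''(t)|\ge\frac2{3\pi|t|^3}.
$$
The fourth roots in $A$ have arguments in $[-\pi/4,\pi/4]$. Hence $A$ decays faster than any power, and $A_+$ is a Schwartz function vanishing to infinite order at $\pm1$. The derivatives of $S_+$ have at most power singularities at $\pm1$ and are bounded at infinity.

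Put $\Omega=Ae^{L^2S}$ and
$$
w(x)=\frac L{2\pi}\int e^{iLxt}A_+(t)e^{L^2S_+(t)}\,dt.
$$
This is a Schwartz function, and it is real because $\Omega(\bar z)=\overline{\Omega(z)}$. Closing the contour to the right shows that $w(x)=0$ for $x\le0$.

Fourier inversion gives $\int(-y)^jw(y)\,dy=L^{-j}\Omega^{(j)}(0)$. We have $\Omega(0)=1$, $\Omega'(0)=L^2/\pi$, and $\Omega=O(1)$ on $|z|\le L^{-2}$. Cauchy's estimates now give (2).

**Oscillatory integrals.** Put $u=x/L$ and
$$
\mathcal I(a,\Psi)=\int a(t)e^{L^2\{iut+\Psi(t)\}}dt,
$$
where $a$ is a fixed Schwartz function vanishing to infinite order at $\pm1$. The following bounds hold uniformly in $u$.

| Support of $a$ | $\Psi$ | $\mathcal I(a,\Psi)$ |
|---|---|---|
| $\lvert t\rvert\le1/2$ | $S_+$ | $O(e^{L^2/16})$ |
| $1/4\le\lvert t\rvert\le1$ | $S_+$ | $O(\Lambda L^{-2})$ |
| $\lvert t\rvert\ge1$ | $i\vartheta-(t^2-1)/2$ | $O(L^{-2})$ |
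| $\lvert t\rvert\ge1$ | $i\vartheta$ | $O(L^{-1})$ |

The first three follow by taking absolute values. The fourth uses van der Corput's lemma (Stein, 1993, Chapter VIII, §1.2): if $f$ is real and $|f''|\ge\lambda$ on an interval, then $|\int ae^{if}|\le C\lambda^{-1/2}(\sup|a|+\int|a'|)$ on that interval. Apply it on each $\pm[k,k+1]$, with $\lambda\asymp L^2k^{-3}$, and sum over $k\ge1$.

Integration by parts gives $u\,\mathcal I(a,\Psi)=i\,\mathcal I(L^{-2}a'+\Psi'a,\Psi)$. The amplitudes $a'$ and $\Psi'a$ are of the same type as $a$. Each bound therefore improves by a factor $(1+|u|)^{-N}$.

**The bound on $w$.** Split $A_+$ smoothly into three parts, supported on $|t|\le1/2$, on $1/4\le|t|\le1$ and on $|t|\ge1$. For the last two, a derivative of any integer order $j$ multiplies the amplitude by $(iLt)^j$. They contribute $O(\Lambda L^j)(1+x/L)^{-N}$.

The first part contributes $e^{L^2/16}(1+x/L)^{-N}$ times a power of $L$, where for $j<0$ we integrate the bound for $j=0$. This is also $O(\Lambda L^j)(1+x/L)^{-N}$.

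**The bound on $w*\phi$.** Convolution with $\phi$ multiplies the integrand defining $w$ by $e^{-L^2t^2/2}$. For $x\ge0$, closing the contour to the left for the function $A(z)e^{-L^2S(-z)}$ gives
$$
\int e^{iLxt}A_+(-t)e^{-L^2S_+(-t)}\,dt=0.
$$
The two integrands agree on $(-1,1)$, since $S(z)+z^2/2=-S(-z)$. Subtracting, we obtain for $x\ge0$
$$
(w*\phi)(x)=\frac L{2\pi\Lambda}\int_{|t|>1}e^{iL^2\{ut+\vartheta(t)\}}\big\{A_+(t)e^{-L^2(t^2-1)/2}-A_+(-t)\big\}\,dt.
$$
A derivative of any integer order again multiplies the amplitude by $(iLt)^j$. The last two rows of the table complete the proof. ∎

### A.2 The trade-off between size and accuracy

Fix $d\in\{1,2\}$ and let $\eta>0$ be sufficiently small. Write $E_\delta$ for expectation when $X=\delta+\varepsilon$ with $\delta\ge0$, and assume the following.

**(R1)** The density $p$ of $\varepsilon$ is at least $1/5$ on $[-1,1]$. It satisfies $\int(1+|x|)^6|p-\bar p|\lesssim\eta^3$, where $\bar p=\phi+\eta\sum_{i=0}^6\gamma_i\phi^{(i)}$ and $\gamma_i=O(1)$.

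Call a polynomial *admissible* if it has the form $Q(x)=\kappa x^d+\eta R(x)$, where $\kappa\asymp1$ and $R$ has degree at most four and bounded coefficients. Put
$$
r(M)=\frac{\eta^2}{M\log^{3-d}(2+M/\eta)}.
$$

**Lemma 2.** *Assume (R1). Let $Q$ be admissible and $\eta\le M\lesssim1$.*

*(a) Suppose that $h=a-\eta Q$ on $(-\infty,0]$ for a constant $|a|\le M$. Suppose also that $h=O(1)$ on $(0,\infty)$ and $\int_j^{j+1}|h|\le M$ for all integers $j\ge0$. Then $\sup_\delta|E_\delta h(X)|\gtrsim r(M)$.*

*(b) If $M/\eta$ exceeds a sufficiently large constant, there is a continuous $h$ with $h=a-\eta Q$ on $(-\infty,0]$ and*
$$
|a|\le M,\qquad\sup_{x>0}|h(x)|\le M,\qquad h(+\infty)=0,\qquad\sup_\delta|E_\delta h(X)|\lesssim r(M).
$$
*For fixed $\eta$ and $M$, the constant $a$ is linear in $Q$.*

*Proof.* (a) Define $L\ge2$ by $\eta\Lambda L^{d-3}=C_1M$, where $C_1$ is a large constant. Then $L^2\asymp\log(2+M/\eta)$, and $\eta L^j\to0$ as $\eta\to0$ for each $j$.

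Since $E\varepsilon=O(\eta)$, integration by parts and (2) give
$$
\int w'(\delta)E_\delta\{a-\eta Q(X)\}\,d\delta=\eta\int w(\delta)E_\delta Q'(X)\,d\delta=\eta\{\kappa d(-L/\pi)^{d-1}+O(\eta L^3)\}.
$$
The function $f=h-a+\eta Q$ vanishes on $(-\infty,0]$. It satisfies $|f(x)|\lesssim(1+|x|)^4$ and $\int_j^{j+1}|f|\lesssim M+\eta(1+j)^4$. By (R1) and (3),
$$
\Big|\int w'(\delta)E_\delta f\,d\delta\Big|\le\int_0^\infty|f|\,|w'*\bar p|+O(\eta^3\Lambda L^6)\lesssim\Lambda^{-1}L^2(M+\eta L^4)+\eta^3\Lambda L^6.
$$
Let $\epsilon=\sup_\delta|E_\delta h|$. As $\int|w'|\lesssim\Lambda L^2$, we conclude that
$$
\eta L^{d-1}\lesssim\epsilon\Lambda L^2+\Lambda^{-1}L^2M+\eta\Lambda^{-1}L^6+\eta^3\Lambda L^6.\tag{4}
$$
The second term on the right equals $\eta L^{d-1}/C_1$. Taking $C_1$ large also makes $L$ large, so the second and third terms can be absorbed on the left. The fourth is $o(\eta)$. Hence $\epsilon\gtrsim\eta L^{d-3}/\Lambda\asymp r(M)$.

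(b) Define $L\ge2$ by $\eta\Lambda L^{d-3}=M/C_1$, and put
$$
W_j(x)=-w^{(-j-1)}(x)=\int_x^\infty\frac{(x-y)^j}{j!}w(y)\,dy.
$$
On $(-\infty,0]$, $W_j$ is a polynomial with leading coefficient $1/j!$. By (2), its coefficient of $x^{j-i}$ is $O(L^i)$. Solving a triangular system gives $Q=\sum_{j=0}^4c_jW_j$ on $(-\infty,0]$, with $c_j=O(L^{d-j})$.

Set $h=-\eta\sum_{j=1}^4c_jW_j$ and $a=\eta c_0$. Then $h=a-\eta Q$ on $(-\infty,0]$. By (3), both $|a|$ and $\sup_{x>0}|h|$ are $O(\eta\Lambda L^{d-3})$, and so are at most $M$ when $C_1$ is large.

Finally, $\int h(x)\bar p(x-\delta)\,dx$ is $(h*\phi)(\delta)$ plus $O(\eta)$ multiples of derivatives of $h*\phi$ at $\delta$. By (3) it is $O(\eta\Lambda^{-1}L^{d-3})=O(r(M))$. Replacing $\bar p$ by $p$ costs $O(\eta^3)$, uniformly in $\delta\ge0$. ∎

## B A reduced problem

Let $X$ satisfy (R1), and let $T$ have a conditional distribution function $F(t\mid x)$ that does not depend on $\delta$. Put $J=[q/e,qe]$. Let $\Pi(x)=x1\{x\le0\}$ if $d=1$, and $\Pi(x)=(x^2-1)1\{x\le0\}$ if $d=2$. We make two further assumptions.

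**(R2)** On $J\times(0,\infty)$, $F$ is continuous, and strictly increasing in $t$. Also,
$$
\sup_{t,\,x>0}|F(t\mid x)-G(t)|\lesssim\eta,\qquad\sup_\delta E_\delta\sup_t\big|F(t\mid X)-G(te^{-\eta\Pi(X)})\big|\lesssim\eta^{3/2}.
$$

**(R3)** Uniformly for $c\in J$ and $x\le0$,
$$
F(c\mid x)=g(c)-\eta Q_c(x)+b_c(x)+O\{\eta^3(1+|x|)^6\}.\tag{5}
$$
Here $g(c)=G(c)+O(\eta)$, the polynomial $Q_c$ is admissible, and both are continuous in $c$. The function $b_c$ is continuous on $(-\infty,0]$, is $O(\eta)$, and vanishes outside $[-C\sqrt\eta,0]$.

In this problem a correction is a positive Borel function $B(x)$ that is constant on $(-\infty,0]$. Its errors $\mathcal C$ and $\mathcal D$ are suprema over $\delta\ge0$.

A **rule** is a Borel function $\psi:\mathbb R\to[0,1]$ that equals $F(c\mid\cdot)$ on $(-\infty,0]$ for some $c\in[0,\infty]$. Its error is $\sup_\delta|E_\delta\psi-(1-\alpha)|$. It has size at most $M$ if $|\log(c/q)|\le M$ and $F(qe^{-M}\mid x)\le\psi(x)\le F(qe^M\mid x)$ for all $x$. Every correction defines the rule $\psi(x)=F(qB(x)\mid x)$.

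**Proposition 1.** *Assume (R1)–(R3), with $\eta$ sufficiently small, and let $\eta\le M\le1$.*

*(a) Every rule of size at most $M$ has error $\gtrsim r(M)$. Every rule has error $\gtrsim r(1)$.*

*(b) Corrections of size $O(\eta)$ have $\mathcal C\asymp\mathcal D\asymp\eta$.*

*(c) Some correction of size at most $M$ has $\mathcal C\lesssim r(M)$.*

*(d) $\inf_B\mathcal D(B)\asymp r(1)^{2/3}$.*

*The corrections constructed for (c) and (d) are continuous on $(0,\infty)$. They tend to one at infinity if $F(\cdot\mid x)=G$ on $J$ for all large $x$.*

*Proof.* Extend $b_c$ to $x>0$ by $b_c(x)=-3b_c(-x)+b_c(-x/2)$. Then $\int b_c=\int xb_c(x)\,dx=0$. A Taylor expansion of $\bar p$ gives
$$
\sup_\delta|E_\delta b_c|\lesssim\int x^2|b_c(x)|\,dx+\eta^3\lesssim\eta^{5/2}=o(r(1)).\tag{6}
$$

(a) Suppose first that $c\in J$. Let $h$ be $\psi-(1-\alpha)-b_c$, with the remainder in (5) also subtracted on $(-\infty,0]$. On that half-line, $h=a-\eta Q_c$ with $a=g(c)-(1-\alpha)$.

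By (R2), $|a|$ and $\sup_{x>0}|h|$ are $O(M)$ for a rule of size at most $M$. They are $O(1)$ for any rule. Lemma 2(a) and (6) give both bounds.

If $c\notin J$, then $a_0=G(c)-(1-\alpha)$ is bounded away from zero, and
$$
E_\delta\psi-(1-\alpha)=a_0+\int_0^\infty\{\psi(x)-G(c)\}\phi(x-\delta)\,dx+O(\eta).
$$
Integrating against $w$ gives $|a_0|\lesssim\Lambda L(\epsilon+\eta)+L/\Lambda$, where $\epsilon$ is the error of $\psi$. A large fixed $L$ shows that $\epsilon\gtrsim1$.

(b) For any correction, put $h=\log B-\eta\Pi$. By (R2), uniformly in $t$ and $\delta$,
$$
P_\delta\{T\le tB(X)\}=E_\delta G(te^{h(X)})+O(\eta^{3/2}).\tag{7}
$$
The function $u\mapsto G(e^u)$ has bounded derivatives. So size $O(\eta)$ gives $\mathcal D\lesssim\eta$, and part (a) gives $\mathcal C\gtrsim\eta$.

(c) If $M/\eta$ is below a fixed constant, take $B=1$ and use (b). Otherwise apply Lemma 2(b) to $Q_c$ with $M/C_2$ in place of $M$, where $C_2$ is a large constant. This gives $h_c$ and a constant $a_c$, which is continuous in $c$ and satisfies $|a_c|\le M/C_2$.

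By the intermediate value theorem, some $c\in[qe^{-M},qe^M]$ solves $g(c)-(1-\alpha)=a_c$. Put $B=c/q$ on $(-\infty,0]$. For $x>0$, define $B(x)$ by
$$
F(qB(x)\mid x)=1-\alpha+h_c(x)+b_c(x).
$$
The right side is within $M/C_2+O(\eta)$ of $1-\alpha$. By (R2) there is a unique solution in $[e^{-M},e^M]$, and it is continuous in $x$. The coverage is $1-\alpha+E_\delta(h_c+b_c)+O(\eta^3)$, which proves (c).

(d) *Upper bound.* Take $h$ from Lemma 2(b) with $Q=x^d$ and $M=r(1)^{1/3}$. Then $B=\exp(h+\eta\Pi)$ is constant on $(-\infty,0]$. By (7),
$$
\mathcal D(B)\lesssim\sup_\delta\{|E_\delta h|+E_\delta h^2\}+\eta^{3/2}\lesssim r(M)+M^2+\eta^{3/2}\asymp r(1)^{2/3}.
$$

*Lower bound.* Given $B$, let $h=\log B-\eta\Pi$, so that $h=a-\eta x^d$ on $(-\infty,0]$ for some $a$. Put $\Delta=\mathcal D(B)+\eta^{3/2}$, which we may assume is small. Let $Y$ be the logarithm of an independent $\chi^2_1$ variable. By (7), the Kolmogorov distance between $Y-h(X)$ and $Y$ is $O(\Delta)$ for every $\delta$.

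The characteristic function of $Y$ is $2^{is}\Gamma(\tfrac12+is)/\sqrt\pi$. Its reciprocal is entire and grows at most exponentially in horizontal strips. Let $f(y)$ be $e^{-y^2}$ or $ye^{-y^2}$. Division of Fourier transforms yields a Schwartz function $\tilde f$ with $E\tilde f(Y-y)=f(y)$ for all real $y$. Therefore $|E_\delta f(h)-f(0)|\lesssim\Delta\int|\tilde f'|$, that is,
$$
E_\delta(1-e^{-h^2})\lesssim\Delta,\qquad|E_\delta he^{-h^2}|\lesssim\Delta.\tag{8}
$$

The first bound, with $\delta=0$ and $X\in[-1,0]$, gives $|a|\lesssim\sqrt\Delta$. Let $\bar h=h$ on $(-\infty,0]$ and $\bar h=he^{-h^2}$ on $(0,\infty)$. Since $E_\delta[|h|^31\{X\le0\}]\lesssim\Delta^{3/2}$, the second bound gives $|E_\delta\bar h|\lesssim\Delta$.

On $(0,\infty)$ we have $\bar h^2\le1-e^{-h^2}$. Taking $\delta=j$ in (8) therefore gives $\int_j^{j+1}|\bar h|\lesssim\sqrt\Delta$. Lemma 2(a) now yields
$$
\Delta\gtrsim r(C\sqrt\Delta)\gtrsim r(1)/\sqrt\Delta.
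$$
Thus $\Delta\gtrsim r(1)^{2/3}$. Since $\eta^{3/2}=o(r(1)^{2/3})$, part (d) follows.

The last assertions of the proposition hold because the functions from Lemma 2(b) are continuous and vanish at $+\infty$. ∎

## C Proofs of the theorems

### C.1 Proof of Theorem 1

Translate and rescale so that $\beta_0=0$ and $1\le\sigma_k^2\le R_0$. Order the studies so that $u_k=\sigma_k^{-2}$ is monotone. Put
$$
\xi_k=u_k\bar y_k^2-1,\qquad\eta=\Big(\tfrac12\sum u_k^2\Big)^{-1/2}\asymp K^{-1/2},\qquad X=\frac\eta2\sum u_k\xi_k,\qquad D=K^{1/20}.
$$
Write $P_\delta$ for the law with $\tau^2=\eta\delta$.

Let $\mathcal G$ be the event that all partial sums of $(\xi_k)$ and of $(\bar y_k)$ are at most $K^{3/5}$ in absolute value. For $0\le\delta\le D$ their means are $O(K^{11/20})$, so Bernstein's inequality gives $P_\delta(\mathcal G^c)\lesssim K^{-2}$. On $\mathcal G$, summation by parts gives, for smooth $f$ on $[1/R_0,1]$,
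$$
\Big|\sum f(u_k)\xi_k\Big|+\Big|\sum f(u_k)\bar y_k\Big|\lesssim K^{3/5}(\sup|f|+\sup|f'|).\tag{9}
$$

**Step 1: where the estimates vanish.** On $\mathcal G$, (9) shows that the weighted mean $\hat\beta(v)$ is $O(K^{-2/5})$, uniformly in the variance value $v\ge0$. Let $\ell(\beta,v)$ be the log-likelihood and $a_k(v)=u_k(1+v)^2/(1+vu_k)^2$. As a function of $u_k$, the difference $a_k(v)-u_k$ and its derivative are $O(v)$. For $\beta=0$ or $\beta=\hat\beta(v)$, it follows that
$$
\begin{aligned}
2(1+v)^2\partial_v\ell&=\sum a_k(v)\{u_k(\bar y_k-\beta)^2-1-vu_k\}\\
&\le2X/\eta+CK^{1/5}+CvK^{3/5}-Kv/C.
\end{aligned}
$$
The REML term $-\frac12\log\sum(\sigma_k^2+v)^{-1}$ adds at most $1+v$ to this expression. If $X\le-K^{-1/4}$ and $K$ is large, all three criteria therefore decrease strictly in $v$.

Let $\psi$ be the acceptance indicator of the test and $\psi_0=1\{Z^2\le c\}$. We have shown that $\psi=\psi_0$ on $\mathcal G\cap\{X\le-K^{-1/4}\}$.

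**Step 2: the likelihood ratio.** The ratio $\mathcal L_\delta=dP_\delta/dP_0$ satisfies
$$
\log\mathcal L_\delta=\frac12\sum_{j\ge1}(-1)^{j-1}(\eta\delta)^j\sum_ku_k^j(\xi_k+1-1/j)=\delta X-\frac{\delta^2}2+\mathcal R(\delta).
$$
On $\mathcal G$, for complex $|\delta|\le D^3$, we have $\mathcal R(\delta)=O(K^{-2/5}|\delta|^2+K^{-1/2}|\delta|^3)=o(1)$. Cauchy's estimates for $e^{\mathcal R}$ give, for $0\le\delta\le D$,
$$
\mathcal L_\delta=\frac{\phi(X-\delta)}{\phi(X)}\Big\{\sum_{i=0}^{19}s_i\delta^i+O(K^{-2})\Big\},\qquad s_i=O(D^{-3i}).\tag{10}
$$

**Step 3: a signed mixture.** Take $w$ from Lemma 1 with $\eta\Lambda L^{-2}=C_1$, a large constant. Then $L^2\asymp\log K$. Put $\omega(x)=(1+|x|/L)^{-2}$ and let $j\in\{0,1\}$.

The bounds (3) on $w*\phi$ and its derivatives extend to $x\ge-K^{-1/4}$. Indeed, the eighth-order Taylor remainder at zero is $O(K^{-2}\int|w|)=o(\Lambda^{-1})$.

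Now $\delta^i\phi(X-\delta)$ is a linear combination of terms $X^l\phi^{(l')}(X-\delta)$ with $l+l'\le i$. Hence, for $X>-K^{-1/4}$,
$$
\Big|\int_0^\infty w^{(j)}(\delta)\delta^i\phi(X-\delta)\,d\delta\Big|\lesssim\Lambda^{-1}L^{i+j}\omega(X).
$$
By (3), the range $\delta>D$ and the remainder in (10) each contribute $O(K^{-2}\Lambda L^j\omega(X))$ to such integrals, which is smaller. On $\mathcal G\cap\{X>-K^{-1/4}\}$ we thus have
$$
\Big|\int_0^Dw^{(j)}(\delta)\mathcal L_\delta\,d\delta\Big|\lesssim\frac{L^j}\Lambda\frac{\omega(X)}{\phi(X)}\lesssim\frac{L^j}\Lambda\int_0^{D^3}\omega(\delta)\mathcal L_\delta\,d\delta.
$$
The last step uses $X\lesssim D^2$ and $\mathcal R=o(1)$ on $\mathcal G$. Take expectations under $P_0$ and use $E_0\mathcal L_\delta=1$. Together with Step 1 and the bound on $P_\delta(\mathcal G^c)$, this gives
$$
\Big|\int_0^Dw^{(j)}(\delta)E_\delta(\psi-\psi_0)\,d\delta\Big|\lesssim\Lambda^{-1}L^{j+1}.\tag{11}
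$$
For large $K$, the implied constant does not depend on $C_1$.

**Step 4: conclusion.** With $\lambda=\sum u_k^2/\sum u_k\asymp1$,
$$
E_\delta\psi_0=G\Big(\frac c{1+\lambda\eta\delta}\Big)=G(c)-\lambda cG'(c)\eta\delta+\kappa_c\eta^2\delta^2+O(\eta^3\delta^3).
$$
Here $\kappa_c=O(1)$, the expansion is uniform in $c$, and $cG'(c)$ is read as zero for $c\in\{0,\infty\}$. Let $\epsilon$ be the uniform error of the test. Substituting into (11) with $j=0$ and $j=1$, and using (2) and (3), gives
$$
|G(c)-(1-\alpha)|\lesssim\epsilon\Lambda L+o(1),\qquad\eta\,cG'(c)\lesssim\epsilon\Lambda L^2+\eta/C_1+o(\eta).
$$
If $\epsilon\Lambda L^2\le\eta$, the first inequality forces $c\in[q/e,qe]$ for large $K$. The second then gives $\epsilon\Lambda L^2\gtrsim\eta$, provided $C_1$ is large. In either case
$$
\epsilon\gtrsim\frac\eta{\Lambda L^2}=\frac{\eta^2}{C_1L^4}\asymp\frac1{K\log^2K}.\qquad∎
$$

### C.2 Proof of Theorem 2

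Take $\beta_0=0$ and $\sigma_k^2=1$. Put
$$
\eta=\sqrt{2/K},\qquad s=\frac1K\sum\bar y_k^2,\qquad X=\frac{\log s}\eta,\qquad\delta=\frac{\log(1+\tau^2)}\eta,\qquad U=\frac{(\sum\bar y_k)^2}{K^2s}.
$$
Since $\tilde\tau^2=\max(s-1,0)$, corrections are exactly the positive Borel functions of $X$ that are constant on $(-\infty,0]$. It suffices to verify (R1)–(R3) with $d=1$ and apply Proposition 1.

**(R1).** The variable $X-\delta$ is distributed as $\eta^{-1}\log(\chi^2_K/K)$. Its density is
$$
p(x)=c_\eta\exp\{-(e^{\eta x}-1-\eta x)/\eta^2\},
$$
where $\sqrt{2\pi}\,c_\eta=1-\eta^2/12+O(\eta^4)$ by Stirling's formula. For $|x|\le\eta^{-1/4}$,
$$
p(x)=\phi(x)\Big[1-\frac{\eta x^3}6+\eta^2\Big(\frac{x^6}{72}-\frac{x^4}{24}-\frac1{12}\Big)+O\{\eta^3(1+|x|)^{12}\}\Big].
$$
Outside this range, log-concavity gives $p(x)\lesssim e^{-|x|}$. This proves (R1).

**(R2) and (R3).** The variable $U$ has the $\operatorname{Beta}(1/2,(K-1)/2)$ law and is independent of $s$. Direct maximization gives
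$$
T=K\{\ell_0(s)-\ell_0(s(1-U))\},
$$
where $\ell_0(s)=s$ for $s\le1$ and $\ell_0(s)=1+\log s$ for $s>1$.

Let $G_K$ be the distribution function of $KU$. Its density is $(2\pi t)^{-1/2}(1-t/K)^{(K-3)/2}$ on $(0,K)$, times a constant $1+O(K^{-1})$. Hence $\sup|G_K-G|\lesssim K^{-1}$. For large $K$, the function $u\mapsto G_K(e^u)$ has three bounded derivatives, and the first is bounded below when $e^u\in J$.

For $x\le0$ we have $T=sKU$, so $F(t\mid x)=G_K(te^{-\eta x})$. Taylor's theorem gives (R3) with $b_c=0$.

For $x>0$ we have $KU\le T\le-K\log(1-U)$, so $\sup_t|F(t\mid x)-G(t)|\lesssim K^{-1}$. In addition, $T$ is continuous in $(s,U)$ and strictly increasing in $U$, with range containing $(0,K)$. These facts give (R2). ∎

### C.3 Proof of Theorem 3

**Step 1: regularity for fixed $m$.** Write $v=\tau^2$. The marginal density $f(\bar y;\beta,v)$ satisfies $\partial_vf=\frac12\partial_\beta^2f$ for $v\ge0$. Each derivative of $f$, divided by $f$, is therefore a multiple of a posterior mean of some $\partial_\theta^jf_0/f_0$. In the binomial model these ratios are bounded.

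In the other two models $f_0\propto\xi^se^{-\xi}$, with $(s,\xi)=(m\bar y,me^\theta)$ or $(m/\varphi,m\bar ye^{-\theta}/\varphi)$, and the ratios are polynomials in $(s,\xi)$. Let $\xi_1$ be the larger of $s$ and the prior median of $\xi$. The likelihood decreases on $\xi\ge\xi_1$, and $\log\xi$ has a normal prior. Thus $E(\xi^j\mid\bar y)\le\xi_1^jEe^{j\sqrt v|N|}$ with $N$ standard normal. So the first three derivatives of $\log f$ are bounded on $\Theta$ by a polynomial in $\bar y$, whose moments are bounded on $\Theta$.

Since $m\ge2$, the first two moments of $\bar y$ are an invertible linear transformation of $(E\mu(\theta),E\mu(\theta)^2)$. Suppose that two parameter points gave the same law, or that the information were singular at a point with $v>0$. Integration by parts would give
$$
\int\zeta\mu'\,d\theta=\int\zeta\mu\mu'\,d\theta=0.
$$
Here $\zeta\not\equiv0$ is a difference of two possibly degenerate normal distribution functions, or a directional derivative of one. Such a $\zeta$ changes sign at most once. This is impossible, because $\mu'>0$ and some linear combination of $\mu'$ and $\mu\mu'$ has the same sign pattern as $\zeta$. At $v=0$, the information is nonsingular by (1).

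These facts give $\sqrt K$-consistency along every convergent sequence of true values $v_K$. They also give the usual local quadratic expansion of the log-likelihood and the corresponding expansion of its gradient. We maximize the quadratic as in Chernoff (1954) and Self and Liang (1987), with the following results.

If $\sqrt Kv_K\to\infty$, then $T\Rightarrow\chi^2_1$ and $\sqrt K\tilde\tau^2\to\infty$ in probability. If $\sqrt{KI}\,v_K\to\delta<\infty$, then
$$
\big(T,\sqrt{KI}\,\tilde\tau^2,1\{\tilde\tau^2=0\}\big)\Rightarrow\big(T_\infty,\max(X,0),1\{X\le0\}\big).\tag{12}
$$
Here $X\sim N(\delta,1)$ is the joint limit of the standardized score $X_K$ for $v$ at $(\beta_0,0)$. With an independent $W\sim N(0,1)$ and $\bar\rho=\sqrt{1-\rho^2}$,
$$
T_\infty=W^2+\min(X,0)^2-\min(\bar\rho X-\rho W,0)^2.
$$
This is the squared distance from $(X,W)$ to the null ray, minus its squared distance to the half-plane of all local parameters.

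**Step 2: the limit satisfies (R1)–(R3) with $d=2$ and $\eta=\rho^2$.** Condition (R1) holds with $p=\phi$. By symmetry take $\rho>0$, and let $m$ be large enough that $\rho\le1/2$. Write $z=\sqrt t$ and
$$
F_0(t\mid x)=P\{(\bar\rho W+\rho x)^2\le t\}=\Phi\Big(\frac{z-\rho x}{\bar\rho}\Big)-\Phi\Big(\frac{-z-\rho x}{\bar\rho}\Big).
$$
This function is even in $\rho$. Each argument $y$ of $\Phi$ satisfies $\partial_\rho y=-x/\bar\rho+\rho y/\bar\rho^2$. The $j$th derivative of $F_0$ in $\rho$ is therefore $O\{(1+|x|)^j\}$, uniformly in $t$. Taylor's theorem gives
$$
F_0(t\mid x)=G(t)-\eta\,tG'(t)(x^2-1)+\eta^2R_t(x)+O\{\eta^3(1+|x|)^6\},\tag{13}
$$
where $R_t$ has degree at most four and bounded coefficients that are continuous in $t$.

Given $X=x$, the set $\{W:T_\infty\le t\}$ is an interval. There are two cases.

- For $x\le0$, it equals the interval defining $F_0$ unless $|x|<\rho z$. In that case only the left endpoint changes, to $-\sqrt{z^2-x^2}$. Both left endpoints lie in $[-z/\bar\rho,-z\bar\rho]$.
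- For $x>0$, it equals $[-z,z]$ unless $x<\rho z/\bar\rho$. In that case only the right endpoint changes, and it lies in $[z,z/\bar\rho]$.

So the difference between $F$ and $F_0$ for $x\le0$, and between $F$ and $G$ for $x>0$, is at most
$$
C\rho^2z\phi(z/2)\,1\{|x|\le2\rho z\}.
$$
The supremum of this bound over $z$ is $O(\eta)$, and its integral in $x$ is $O(\eta^{3/2})$. The endpoints are continuous in $(t,x)$ and strictly monotone in $t$. Together with (13), this gives (R2) and (R3). It also shows that $F(\cdot\mid x)=G$ on $J$ for large $x$. Proposition 1 therefore applies for all large $m$, with $\eta\asymp m^{-1}$.

**Step 3: lower bounds.** Let $\psi_K=1\{T\le qB_K(\tilde\tau^2)\}$, and take a subsequence attaining the lower limit of the error. Along a further subsequence, $qB_K(0)\to c\in[0,\infty]$ and, under $v=0$, $(\psi_K,X_K,T)\Rightarrow(\psi_\infty,X,T_\infty)$.

By (12), $\psi_\infty=1\{T_\infty\le c\}$ almost surely on $\{X<0\}$. Hence a version of $\psi(x)=E(\psi_\infty\mid X=x)$ is a rule. It has size at most $M$ if all the $B_K$ do.

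The log-likelihood ratio at $v=\delta/\sqrt{KI}$ is $\delta X_K-\delta^2/2+o_p(1)$. By Le Cam's third lemma, the coverage there converges to $E_\delta\psi(X)$. Proposition 1(a) now gives the lower bounds in parts 1–3. For part 4, (12) shows that $T/B(\sqrt K\tilde\tau^2)$ converges in law to a corrected statistic of the reduced problem, so Proposition 1(d) applies.

**Step 4: upper bounds.** Take $B$ from Proposition 1(c) or (d), and set $B_K(v)=B(\sqrt{KI}\,v)$. Every sequence of true values has a convergent subsequence of one of the two types in Step 1.

If $\sqrt Kv_K\to\infty$, the corrected statistic converges to $\chi^2_1$, because $B(+\infty)=1$. Otherwise (12) gives convergence to $T_\infty/B(X)$. Both limit laws are continuous, so the distribution functions converge uniformly. The upper limit of each error is thus at most its value in the reduced problem. The same argument with limit $B=1$ proves the upper bound in part 1, and covers any $M<\eta$ in part 2.

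**Step 5: the remaining values of $m$.** Only finitely many remain. For these the upper bounds are trivial, and by Step 3 it suffices to show that the infimum of the error over all rules is positive.

The rules form a weak-* compact subset of $L^\infty$, on which the error is lower semicontinuous. So the infimum is attained. If it were zero, completeness of $\{N(\delta,1):\delta\ge0\}$ would force $\psi=1-\alpha$ almost everywhere. But $F(c\mid x)\to0$ as $x\to-\infty$ when $c<\infty$, and $F(\infty\mid x)=1$. This contradiction completes the proof. ∎
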